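\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[small]{titlesec}
\usepackage{parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\title{\Large Sensor requirements for systems with an energy-preserving non-linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many linear sensors are needed to observe an $n$-dimensional system with an energy-preserving quadratic non-linearity. Each output matrix is shown to have an explicit critical Reynolds number. Below it, a constant gain observer converges globally, whatever the linear part. Above it, there is a linear part for which no convergent observer exists. It follows that $n-1$ sensors, chosen from the non-linearity alone, serve every dissipative linear part, and that for a generic non-linearity fewer do not. If the forcing is arbitrary, adapting the sensors to the linear part gains very little: for large $n$, a generic non-linearity and any linear part, every choice of $n-6$ sensors fails to distinguish two periodic solutions under some periodic forcing. Quantitative limits are given for Gaussian random non-linearities, and the results are applied to two Lorenz systems and to a shear flow model.
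\end{abstract}

\section{Introduction}

Before an observer can be designed, its sensors must be chosen. This paper studies that choice for the system
\begin{equation}\label{sys}
\dot x = Ax+N(x)x+f(t), \qquad y=Cx, \qquad x(t)\in\R^n,\quad n\ge2.
\end{equation}
Here $A\in\R^{n\times n}$, the forcing $f$ is known, continuous and bounded, and each row of $C\in\R^{p\times n}$ is one sensor. The map $N:\R^n\to\R^{n\times n}$ is linear and preserves energy:
\begin{equation}\label{energy}
x^\top N(x)x=0,\qquad x\in\R^n.
\end{equation}
Galerkin models of incompressible flows have this form.

Wynn and Goulart \cite{WG} construct observers for \eqref{sys}, with $f=0$ and $C$ given, by solving a linear matrix inequality (LMI) over an invariant ball. To make the search for that ball convex, they restrict its centre to a subspace on which $N(x)x$ vanishes, and they show by a hairy ball argument that a non-zero subspace of this kind always exists. We show that these subspaces have a second role. They are exactly the subspaces that can be left unmeasured if the sensors are to work for every dissipative linear part. This raises the question of how many directions can go unmeasured when the sensors are tailored to the non-linearity.

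Earlier work on the choice of sensors is of two main kinds. The first gives sufficient conditions. Energy estimates prove convergence when enough large scales are measured \cite{AOT}, or when the non-linearity vanishes on the unmeasured subspace. The latter happens when one velocity component of a planar periodic flow is measured \cite{FLT}, and when two of every three sites of the Lorenz 96 model are measured \cite[Property 4.3]{LSSS}. Gantumur \cite{Gan} allows a defect in this cancellation, provided that viscosity can absorb it. Ozan and Wynn \cite{OW} remark that the cancellation seen in the Lorenz system should not be expected in general, and use LMIs instead. When one of these tests fails, it does not say whether the sensors or the method are at fault.

The second kind concerns observability and detectability. A generic autonomous system is observable from one generic output \cite{Aey}, and observability for all inputs is generic when outputs outnumber inputs \cite{GK}. Criteria based on Lyapunov exponents \cite{FZ,PC} treat the linearization along a trajectory. These results do not bound what specially placed sensors can achieve over a whole class of linear parts or forcings.

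We prove bounds that hold for every placement of the sensors. Theorem~\ref{thm:critical} shows that the energy estimate is exact for the worst linear part, against observers of any form. Theorem~\ref{thm:universal} deduces that $n-1$ sensors always suffice for all dissipative linear parts, and that generically this number is necessary. Theorem~\ref{thm:random} shows that, for a Gaussian non-linearity in high dimension, $n-2$ sensors raise the critical Reynolds number by only a bounded factor. It also limits the LMI designs of \cite{WG} for each individual system. The main result, Theorem~\ref{thm:fixed}, allows the sensors to depend on $A$ as well. For large $n$ and generic $N$, at least $n-5$ sensors are still needed if every periodic forcing is to be handled.

\textbf{Notation}: Norms are Euclidean for vectors and spectral for matrices. Matrix inequalities refer to symmetric parts, $C^+$ is the pseudo-inverse of $C$, and $B_r(d)$ is the closed ball with centre $d$ and radius $r$. Define
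\[
J(x)v:=N(x)v+N(v)x,\qquad A_d:=A+J(d),\qquad T(a,b,c):=a^\top J(b)c,
\]
and let $\gamma$ be the maximum of $T$ over triples of unit vectors. By polarization of \eqref{energy},
\begin{equation}\label{cyclic}
T(a,b,c)=T(a,c,b),\qquad T(a,b,c)+T(b,c,a)+T(c,a,b)=0 .
\end{equation}
We identify non-linearities with the vector space $\cT$ of trilinear forms satisfying \eqref{cyclic}. A property is \emph{generic} if it holds outside a semialgebraic subset of $\cT$ of positive codimension, and hence on an open dense set of full measure.

\section{Sensor Selection}

The positive results use the observer
\begin{equation}\label{obs}
\dot{\hat x}=A\hat x+N(\hat x)\hat x+f(t)-L(y-C\hat x),\qquad L\in\R^{n\times p}.
\end{equation}
By \eqref{energy}, solutions of \eqref{sys} and \eqref{obs} exist for all $t\ge0$. The observer is \emph{globally convergent} if $e:=x-\hat x$ tends to zero for all initial states.

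The negative results exhibit two solutions of \eqref{sys} that have the same forcing and output, and whose difference does not tend to zero. No observer of any form can converge to both. We repeatedly use the identities
\begin{gather}
J(e)e=2N(e)e,\qquad J(e)^\top e=-N(e)e, \label{adj}\\
N(x)x-N(x')x'=J\left(\tfrac12(x+x')\right)(x-x'), \label{mid}
\end{gather}
the last of which is the form of the error term used in \cite{WG}.

\subsection{A critical Reynolds number}

Call $A$ \emph{dissipative} if $A_d\prec0$ for some $d$. This is assumption (A1) of \cite{WG}. Say that $(A,f)$ has \emph{Reynolds number at most} $\rho$ if there are $d\in\R^n$ and $\alpha>0$ with
\begin{equation}\label{Re}
A_d+\alpha I\preceq0,\qquad \sup_{t\ge0}\|Ad+N(d)d+f(t)\|\le\alpha^2\rho .
\end{equation}
Every pair with $A$ dissipative satisfies \eqref{Re} for some $\rho$. As in \cite[Lemma 2.1]{WG}, \eqref{Re} gives
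\[
\tfrac12\tfrac{d}{dt}\|x-d\|^2\le-\alpha\|x-d\|^2+\alpha^2\rho\|x-d\|,
\]
so that $\limsup_{t\to\infty}\|x-d\|\le\alpha\rho$. Thus $\rho$ is the radius of an invariant ball divided by the rate of dissipation. Define
\[
\mu(C):=\max\{\|N(e)e\| : Ce=0,\ \|e\|\le1\}.
\]
The first result identifies $1/\mu(C)$ as the critical Reynolds number of the sensors.

\begin{thm}\label{thm:critical}
Let $N$, $C$ and $\rho>0$ be given.
\begin{enumerate}
\item[(i)] If $\rho\mu(C)<1$ and $(A,f)$ has Reynolds number at most $\rho$, then \eqref{obs} with $L=-\kappa C^+$ is globally convergent for all sufficiently large $\kappa$.
\item[(ii)] If $\rho\mu(C)>1$, there is a matrix $A$ such that $(A,0)$ has Reynolds number at most $\rho$ and \eqref{sys} has two distinct equilibria with output zero.
\end{enumerate}
\end{thm}

\begin{proof}
Write $\mu=\mu(C)$.

(i) Choose $r>\alpha\rho$ with $\beta:=\alpha-\mu r>0$, and let $\Pi:=C^+C$. Applying \eqref{mid} to $e$ and $e-\Pi e\in\ker C$ gives
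\[
\|N(e)e\|\le\mu\|e\|^2+\gamma\|e\|\|\Pi e\|.
\]
The error satisfies $\dot e=(A_x-\kappa\Pi)e-N(e)e$. For large $t$ we have $\|x-d\|\le r$, and then by \eqref{adj},
\begin{align*}
\tfrac12\tfrac d{dt}\|e\|^2&=e^\top A_de-(x-d)^\top N(e)e-\kappa\|\Pi e\|^2\\
&\le-\beta\|e\|^2+\gamma r\|e\|\|\Pi e\|-\kappa\|\Pi e\|^2 .
\end{align*}
This is at most $-\frac\beta2\|e\|^2$ if $\kappa\ge\gamma^2r^2/(2\beta)$.

(ii) Choose a unit vector $e\in\ker C$ for which $b:=N(e)e$ has norm $\mu$, and let $m:=-b/\mu^2$. Then $m\perp e$ and $m^\top b=-1$. Define
\[
s_1:=e-J(m)e,\qquad s_2:=-N(m)m .
\]
By \eqref{energy} and \eqref{adj},
\[
e^\top s_1=1+m^\top b=0,\qquad m^\top s_2=0,\qquad m^\top s_1=e^\top N(m)m=-e^\top s_2 .
\]
Hence there is a skew-symmetric matrix $S$ with $Se=s_1$ and $Sm=s_2$. The field $F(\xi):=(S-I)\xi+N(\xi)\xi+g$ then satisfies
\[
F(m\pm se)=g-m+s^2b,\qquad s\in\R .
\]
Take $g:=m-s^2b$, so that $m\pm se$ are zeros of $F$. Since $\|g\|=\mu^{-1}+s^2\mu$, we may choose $s>0$ with $\|g\|=\rho$.

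Let $d:=se-m$ and $A:=S-I-J(d)$. Then $Ax+N(x)x=F(x-d)$, which vanishes at $x=0$ and at $x=2se$. Moreover $A_d=S-I$ and $Ad+N(d)d=g$, so \eqref{Re} holds with $\alpha=1$.
\end{proof}

\begin{rem}
Part (i) is the usual energy estimate \cite{AOT,LSSS}, and corresponds to $P=I$ in \cite[Theorem 2.15]{WG}. The new statement is (ii), which shows that no other Lyapunov function or observer improves the constant.
\end{rem}

\subsection{Universal sensors}

Call $C$ \emph{universal} if, for every dissipative $A$ and every $f$, some gain makes \eqref{obs} globally convergent.

To treat all sensors at once we count dimensions. All sets in these counts are semialgebraic. We use two standard facts \cite{BCR}: lower bounds on the codimension of a base and of its fibres add, and the union of an $s$-parameter family of sets of codimension at least $t$ has codimension at least $t-s$. The following coordinates on $\cT$ will be needed.

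\begin{lem}\label{lem:coord}
Let $K\subseteq\R^n$ be a subspace and $X:=K^\perp$. A form $T\in\cT$ is determined by its restrictions to
\[
K\times K\times K,\qquad \R^n\times K\times X,\qquad X\times X\times X .
\]
These can be prescribed independently. The second is an arbitrary trilinear form, and the other two are subject only to \eqref{cyclic}.
\end{lem}

\begin{proof}
Up to symmetry in the last two arguments, the remaining values are $T(x,e,e')$ and $T(e,x,x')$, with $e,e'\in K$ and $x,x'\in X$. The remaining instances of \eqref{cyclic} say exactly that
\[
T(x,e,e')=-T(e,e',x)-T(e',e,x),\qquad T(e,x,x')=-T(x,e,x')-T(x',e,x).\qedhere
\]
\end{proof}

\begin{thm}\label{thm:universal}
The matrix $C$ is universal if and only if $N(e)e=0$ for all $e\in\ker C$. Every non-linearity has a universal matrix with $n-1$ rows. A generic non-linearity has none with fewer.
\end{thm}

\begin{proof}
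The first statement follows from Theorem~\ref{thm:critical}.

There is always a vector $z\neq0$ with $N(z)z=0$; see \cite[Lemma 2.2]{WG} and also \cite{KY}. Indeed, otherwise $x\mapsto N(x)x/\|N(x)x\|$ would be an even self-map of the sphere, hence of even degree, which by \eqref{energy} is homotopic to the identity. Any $C$ with kernel $\R z$ is universal.

Finally, fix a plane $K$. The forms on $K$ satisfying \eqref{cyclic} make up a space of dimension two. By \eqref{adj} and Lemma~\ref{lem:coord}, the vanishing of $N(e)e$ on $K$ therefore imposes $2+3(n-2)$ independent conditions on $T$. Planes depend on only $2(n-2)$ parameters.
\end{proof}

\subsection{Random non-linearities}

Theorem~\ref{thm:universal} leaves open whether $n-2$ sensors might work up to a very large Reynolds number. In this subsection $T$ is a standard Gaussian element of $\cT$, with respect to the Frobenius inner product, and $c_0,c_1,\dots$ are positive absolute constants. For a matrix $M$, define $T[M]\in\R^n$ by linearity from $T[ab^\top]:=J(b)^\top a$.

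\begin{lem}\label{lem:net}
For all large $n$, with probability at least $1-\exp(-n)$, each of the following tuples contains a matrix $M$ with $\|T[M]\|\ge4c_0\gamma$:
\begin{enumerate}
\item[(a)] the three matrices $e_1e_1^\top$, $e_2e_2^\top$ and $e_1e_2^\top+e_2e_1^\top$, for any orthonormal $e_1,e_2$;
\item[(b)] the ten matrices $\ell_ie_i^\top$ and $\ell_ie_j^\top+\tau_{ij}\ell_je_i^\top$ $(i<j)$, for any two orthonormal systems $(e_i)_{i=1}^4$, $(\ell_i)_{i=1}^4$ and any $\tau_{ij}\in[0,1]$.
\end{enumerate}
\end{lem}

\begin{proof}
We use the standard net method \cite{Ver}. The form $T$ is the orthogonal projection onto $\cT$ of a tensor $G$ with independent standard Gaussian entries:
\[
T_{ijk}=\tfrac13(G_{ijk}+G_{ikj})-\tfrac16(G_{jik}+G_{jki}+G_{kij}+G_{kji}).
\]
Its value at three unit vectors has variance at most one. A union bound over triples from a $\frac16$-net of the sphere gives $\gamma\le c_1\sqrt n$, except with probability $\exp(-2n)$.

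A tuple consists of $q$ matrices $M_s$ and is described by a parameter of norm at most $4$ in $\R^{hn+6}$, where $(h,q)=(2,3)$ in case (a) and $(8,10)$ in case (b). The $M_s$ are mutually orthogonal and have Frobenius norm at least one. Their rows and columns lie in a subspace $V$ of dimension eight. For matrices $M,M'$ supported on $V$ and vectors $x,x'\perp V$, the projection formula gives
\[
\mathbb E\left(x^\top T[M]\;x'^\top T[M']\right)=x^\top x'\left(\tfrac13\langle M,M'\rangle-\tfrac16\langle M^\top,M'\rangle\right).
\]
Thus the $q(n-8)$ components of $\Phi:=(T[M_s])_{s=1}^q$ orthogonal to $V$ have covariance at least $\frac16I$. Bounding their density,
\[
\mathbb P\left(\|\Phi\|\le\delta\sqrt n\right)\le(c_2\delta)^{q(n-8)} .
\]
When $\gamma\le c_1\sqrt n$, the vector $\Phi$ is $c_3\sqrt n$-Lipschitz in the parameter. The set of admissible parameters has a net of mesh $\delta/(2c_3)$ with at most $(c_4/\delta)^{hn+6}$ points. Since $q>h$, we can fix $\delta$ so small that, for large $n$, $\|\Phi\|>\delta\sqrt n$ on the whole net except with probability $\exp(-2n)$. Then $\|\Phi\|\ge\delta\sqrt n/2\ge\delta\gamma/(2c_1)$ for every tuple. The total probability of failure is at most $3\exp(-2n)$.
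\end{proof}

Each design in \cite{WG} requires a symmetric $P\succ0$ and a matrix $R$ such that
\begin{equation}\label{LMI}
PA_z+A_z^\top P+RC+C^\top R^\top\preceq0,\qquad z\in B_r(d),
\end{equation}
where $B_r(d)$ is an invariant ball.

\begin{thm}\label{thm:random}
For all large $n$, with probability at least $1-\exp(-n)$, the following hold for all $C$, $A$, $d$ and $r>0$.
\begin{enumerate}
\item[(i)] If $\rank C\le n-2$, then $\mu(C)\ge c_0\gamma$.
\item[(ii)] If $\rank C\le n-4$ and \eqref{LMI} is feasible, then $c_0\gamma r\le\|A_d\|$.
\end{enumerate}
\end{thm}

\begin{proof}
Assume the conclusion of Lemma~\ref{lem:net}.

(i) Take orthonormal $e_1,e_2\in\ker C$. By \eqref{adj}, $T[ee^\top]=-N(e)e$. Applying this to $e_1$, $e_2$ and $(e_1\pm e_2)/\sqrt2$ shows that $\|T[M]\|\le2\mu(C)$ for each matrix in (a).

(ii) Let $\beta:=\|A_d\|/r$. For $e\in\ker C$, \eqref{LMI} gives $(Pe)^\top A_de+T(Pe,e,z-d)\le0$. Maximizing over $z$,
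\begin{equation}\label{LMIker}
\|T[(Pe)e^\top]\|\le\beta\|Pe\|\|e\| .
\end{equation}
The singular value decomposition of $P$ on a four-dimensional subspace of $\ker C$ gives orthonormal systems with $Pe_i=\sigma_i\ell_i$ and $\sigma_1\ge\dots\ge\sigma_4>0$. Taking $e=e_i$ in \eqref{LMIker} yields $\|T[\ell_ie_i^\top]\|\le\beta$. Taking $e=e_i+e_j$ with $i<j$, and dividing by $\sigma_i$, then yields
\[
\|T[\ell_ie_j^\top+(\sigma_j/\sigma_i)\ell_je_i^\top]\|\le4\beta .
\]
By case (b) of the lemma, $\beta\ge c_0\gamma$.
\end{proof}

\begin{rem}
With no sensors, $\mu(0)\le\gamma/2$. The best $n-2$ sensors therefore multiply the critical Reynolds number by at most $1/(2c_0)$, while the best $n-1$ make it infinite. Similarly, if $A_d+\alpha I\preceq0$, then \eqref{LMI} holds with $C=0$ and $P=I$ up to the radius $2\alpha/\gamma$. With $n-4$ sensors the feasible radius exceeds this by a factor of at most $\|A_d\|/(2c_0\alpha)$, however large the gain.
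\end{rem}

\subsection{Singular subspaces}

The linear part in Theorem~\ref{thm:critical}(ii) is chosen to defeat the sensors. Suppose instead that $A$ is fixed and only the forcing varies. By \eqref{mid}, two curves $m\pm e/2$ solve \eqref{sys} with a common forcing and a common output precisely when
\begin{equation}\label{zero}
\dot e=Ae+J(e)m,\qquad e(t)\in\ker C .
\end{equation}
The forcing is recovered by substituting either curve into \eqref{sys}. If $J(e)$ is invertible for some $e\in\ker C$, then \eqref{zero} has a constant solution with $e\ne0$. Useful sensors must therefore have a kernel on which $\det J$ vanishes identically. We now describe such subspaces for generic $T$.

For a subspace $K$, let $\nu(K):=\min_{e\in K}\dim\ker J(e)$. A vector attaining the minimum is \emph{regular} in $K$; such vectors form a dense open subset. A regular vector $e$ has \emph{type} $q$ in $K$ if each of $\ker J(e)$ and $\ker J(e)^\top$ contains a $q$-dimensional subspace that meets $K$ only at zero. The first lemma uses a subspace familiar from the theory of singular matrix pencils \cite{Wong}.

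\begin{lem}\label{lem:pencil}
Fix $k\le5$, $q\in\{1,2\}$, a $k$-dimensional subspace $K$ and a non-zero $e_1\in K$. The set of $T\in\cT$ for which $e_1$ is regular of type $q$ in $K$, with $\nu(K)\le1+\sqrt n$, has codimension at least $q(k-1)n-O(\sqrt n)$.
\end{lem}

\begin{proof}
Extend $e_1$ to a basis $e_1,\dots,e_k$ of $K$, and let $D_j$ be the $K^\perp\times K^\perp$ block of $J(e_j)$. By Lemma~\ref{lem:coord}, the $D_j$ are independent coordinates on $\cT$, and the other blocks of the $J(e_j)$ do not depend on them. Fix all coordinates except $D_2,\dots,D_k$. This fixes $M:=J(e_1)$ and $\nu:=\dim\ker M$. It suffices to show that each of $D_2,\dots,D_k$ is confined to a set of codimension at least $qn-O(\sqrt n)$.

Let $H:=J(e_j)$. Since $e_1$ is regular, $M+tH$ has constant rank for small $t$, so its kernel has a basis analytic in $t$. Let $V$ be the span of all Taylor coefficients of this basis. Then $\ker M\subseteq V$ and $HV\subseteq MV$. With $W:=(MV)^\perp\supseteq\ker M^\top$, we have
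\begin{equation}\label{WHV}
a^\top Hx=0,\qquad a\in W,\ x\in V .
\end{equation}
The dimensions $v$ of $V$ and $w$ of $W$ satisfy $v+w=n+\nu$.

Fix $v$ and the subspaces $K_1:=V\cap K$ and $K_2:=W\cap K$, at a cost of $O(1)$ parameters. Let
\[
v_0:=\dim(K_1+\ker M),\qquad w_0:=\dim(K_2+\ker M^\top).
\]
The space $V$ contains $K_1+\ker M$ and lies in $(M^\top K_2)^\perp$, which has dimension $v+w-w_0$. Hence $V$ depends on at most $(v-v_0)(w-w_0)$ further parameters.

By the type assumption, $v_0\ge\dim K_1+q$ and $w_0\ge\dim K_2+q$. The projections of $V$ and $W$ onto $K^\perp$ therefore have dimensions at least $v-v_0+q$ and $w-w_0+q$. For given $V$, \eqref{WHV} imposes at least $(v-v_0+q)(w-w_0+q)$ independent affine conditions on $D_j$. Subtracting the parameters leaves codimension at least
\[
q(v+w-v_0-w_0)-O(1)\ge q(n-\nu-2k)-O(1).\qedhere
\]
\end{proof}

Suppose that $\nu(K)=1$. A row of the adjugate of $J(e)$ that is not identically zero gives a homogeneous polynomial map $\ell:K\to\R^n$ with
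\[
\ell(e)^\top J(e)=0,\qquad e\in K .
\]
This map is unique up to a rational scalar factor. Let $\cU\subseteq\R^n$ be the span of its values and $U$ the space of polynomials spanned by its components. The two spaces have the same dimension $u(K)$, which does not depend on the factor.

In the next two lemmas, $z_1,\dots,z_5$ are coordinates on a five-dimensional space and $\eps_1,\dots,\eps_5$ is the standard basis of $\mathbb Z^5$. We follow Macaulay's method of replacing a space $U$ of polynomials by the set $\Gamma$ of lexicographically leading exponents of its elements. Note that $|\Gamma|=\dim U$.

\begin{lem}\label{lem:wide}
Fix a five-dimensional subspace $K$. For large $n$, the set of $T\in\cT$ with $\nu(K)=1$ and $2\le u(K)\le3n/4$ has codimension at least $6n$.
\end{lem}

\begin{proof}
Let $U$ be any space of polynomials of dimension $u\ge2$, and let $U^+$ be spanned by the products of its elements with linear forms. We claim that
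\begin{equation}\label{growth}
\dim U^+\ge u+\phi(u),\qquad \phi(u):=\max\{7,\sqrt u\}.
\end{equation}
We have $\dim U^+\ge|\Gamma+\Delta|$, where $\Delta:=\{\eps_1,\dots,\eps_5\}$. Distinct translates of $\Delta$ share at most one point, so the two smallest elements of $\Gamma$ contribute at least nine points. Each further element, taken in increasing order, contributes a new largest point. This gives $u+7$. Next, if $n_j$ lines of direction $\eps_j-\eps_1$ meet $\Gamma$, then $|\Gamma+\{\eps_1,\eps_j\}|\ge u+n_j$. Since $n_2n_3\ge u$, \eqref{growth} follows.

Now fix $u$ and the subspace $\cU$. Restricting the first argument of $T$ to $\cU$ and the second to $K$ gives a $u\times n$ matrix $Z$ of linear forms on $K$. For the forms $T$ in question, $Z$ has rank $u-1$ over the field of rational functions. Its left kernel is spanned by a polynomial vector $\ell$ whose $u$ components are linearly independent over $\R$.

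Consider all matrices $Z$ with these two properties. Some $u-1$ columns determine $\ell$ up to a factor. Each other column is annihilated by $\ell$, which imposes $\dim U^+$ independent linear conditions on it. These matrices thus have codimension at least $(n-u)(u+\phi(u))$.

By Lemma~\ref{lem:coord}, the columns of $Z$ belonging to $K^\perp$ can be prescribed freely. The linear map $T\mapsto Z$ therefore has an image of codimension at most $25u$. Allowing $u(n-u)$ parameters for $\cU$ leaves codimension at least
\[
(n-u)\phi(u)-25u
\]
in $\cT$. This is at least $7n-32\sqrt n$ if $u\le\sqrt n$, and at least $\frac14n^{5/4}-25n$ if $\sqrt n\le u\le3n/4$.
\end{proof}

A one-form $\theta$ is called \emph{integrable} if $\theta\wedge d\theta$ vanishes identically. This property is unchanged by a non-zero rational factor.

\begin{lem}\label{lem:int}
Let $U$ be a $u$-dimensional space of homogeneous polynomials of a common degree in five variables. The integrable forms $\theta=\sum_jh_j\,dz_j$ with $h_j\in U$ have codimension at least $\frac32(u-1)$ in $U^5$.
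\end{lem}

\begin{proof}
It suffices to show that the derivative of $\theta\mapsto\theta\wedge d\theta$, namely
\[
\mathcal D\eta:=\theta\wedge d\eta+\eta\wedge d\theta ,
\]
has rank at least $\frac32(u-1)$ on $U^5$ at every $\theta\ne0$.

Give both $z_j$ and $dz_j$ the degree $\eps_j$, and identify $\omega\in\R^5$ with $\sum_j\omega_j\,dz_j/z_j$. Let $z^a\omega$ be the leading part of $\theta$. If $\eta$ has leading part $z^b\zeta$, then the part of $\mathcal D\eta$ of degree $a+b$ is
\begin{equation}\label{lead}
z^{a+b}\,\omega\wedge(b-a)\wedge\zeta .
\end{equation}
For $g\in\Gamma$, choose $h_g\in U$ with leading term $z^g$. The form $h_g\,dz_j$ has leading part $z^b\eps_j$, where $b=g+\eps_j$.

Choose $i$ with $\omega_i\ne0$, and let a bar denote the class in $\R^5/\R\omega$. The four vectors $\bar\eps_j$, $j\ne i$, form a basis of this quotient. The entries of $g-a$ sum to $-1$, so $\overline{g-a}=0$ for at most one $g\in\Gamma$. Hence there are at least $3(u-1)$ pairs $(g,j)$ with $j\ne i$ and $\overline{g-a}\notin\R\bar\eps_j$. For each such pair, $\overline{b-a}$ and $\bar\eps_j$ are linearly independent.

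Group these pairs according to $b$. Keep every group of size one. From each larger group discard at most one pair, so that $\overline{b-a}$ and the remaining $\bar\eps_j$ are linearly independent. At least half of the pairs are kept. For every non-trivial combination $\eta$ of the corresponding forms $h_g\,dz_j$, the expression \eqref{lead} is non-zero. Thus $\mathcal D$ is injective on their span.
\end{proof}

\begin{prop}\label{prop:generic}
For all large $n$, a generic $T\in\cT$ has the following properties for every subspace $K$.
\begin{enumerate}
\item[(i)] If $\dim K\ge5$, then $\nu(K)\le1$.
\item[(ii)] If $\dim K\ge6$, $\nu(K)=1$ and $u(K)\ge2$, then the one-form $\ell(e)^\top de$ on $K$ is not integrable.
\end{enumerate}
\end{prop}

\begin{proof}
First, generically $\dim\ker J(e)\le1+\sqrt n$ for all $e\ne0$. Indeed, by Lemma~\ref{lem:coord}, $J(e)$ has a free block of order $n-1$. If $J(e)$ has corank $\nu\ge1$, this block has corank at least $\nu-1$, a condition of codimension $(\nu-1)^2$.

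Second, by Theorem~\ref{thm:universal}, generically every $K$ of dimension at least two contains a dense open set of regular vectors $e_1$ with $N(e_1)e_1\ne0$. By \eqref{adj}, such a vector lies in neither $\ker J(e_1)$ nor $\ker J(e_1)^\top$. Below, $e_1$ is chosen in this way.

(i) Suppose that $\nu(K)\ge2$, and choose a plane in each of the two kernels. Since $\dim K\ge5$, a general three-dimensional subspace $K'\subset K$ containing $e_1$ meets both planes only at zero. Then $e_1$ is regular of type $2$ in $K'$. By Lemma~\ref{lem:pencil} this has codimension at least $4n-O(\sqrt n)$, whereas $(K',e_1)$ depends on at most $3n$ parameters. It therefore does not occur for generic $T$.

(ii) We may assume that $\ell(e_1)\ne0$. Since $\dim K\ge6$, a general five-dimensional subspace $K'\subset K$ containing $e_1$ contains neither kernel line, and $\ell$ does not have constant direction on it. Thus $e_1$ is regular of type $1$ in $K'$, $\nu(K')=1$ and $u(K')\ge2$. The pair $(K',e_1)$ depends on at most $5n$ parameters, so for generic $T$ Lemma~\ref{lem:wide} gives $u(K')>3n/4$. Integrability on $K$ would imply integrability on $K'$.

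To exclude this, we let the inner product vary. Let $E$ be symmetric and positive definite. Call $(T,E)$ \emph{bad} if there is a five-dimensional $K'$ that has $\nu(K')=1$, $u(K')>3n/4$ and a regular vector $e_1$ of type $1$, and on which $\ell(e)^\top E\,de$ is integrable.

Fix a basis $e_1,\dots,e_5$ of $K'$. By Lemma~\ref{lem:pencil}, the conditions on $T$ have codimension at least $4n-O(\sqrt n)$. Given such a $T$, the linear map
\[
E\mapsto(\ell^\top Ee_j)_{j=1}^5\in U^5
\]
on symmetric matrices has an image of codimension at most ten, since symmetry imposes only ten relations on the vectors $Ee_j$. By Lemma~\ref{lem:int}, the condition on $E$ has codimension at least $\frac98n-O(1)$. As $4+\frac98>5$, the set of bad pairs has positive codimension for large $n$.

This set is invariant under the changes of basis
\[
(T,E)\mapsto\left(T(G\,\cdot,G\,\cdot,G\,\cdot),\ G^\top EG\right),\qquad G\in GL_n(\R).
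\]
Indeed, these preserve \eqref{cyclic}, replace $K'$ and both kernels by their images under $G^{-1}$, and pull back the one-form. They act transitively on the matrices $E$. The fibres of the bad set over all $E$ therefore have the same dimension, and so the fibre over $E=I$ has positive codimension in $\cT$.
\end{proof}

\subsection{Sensors for a fixed linear part}

\begin{thm}\label{thm:fixed}
There is an absolute constant $n_0$ such that, for $n\ge n_0$, a generic energy-preserving non-linearity has the following property. For every $A\in\R^{n\times n}$ and every $C$ with $\rank C\le n-6$, there is a smooth periodic forcing for which \eqref{sys} has two distinct periodic solutions with the same output. The forcing and the solutions have a common period, and may be constant.
\end{thm}

\begin{proof}
Let $T$ be as in Proposition~\ref{prop:generic} and let $K:=\ker C$. It suffices to find a smooth periodic solution $(e,m)$ of \eqref{zero} with $e\ne0$. If $\nu(K)=0$, take a regular $e$ and $m=-J(e)^{-1}Ae$. Otherwise $\nu(K)=1$.

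Suppose that $u(K)=1$. Then a fixed vector $\ell_0\ne0$ satisfies $\ell_0^\top J(e)=0$ for all $e\in K$. The subspace $\{e\in K:\ell_0^\top Ae=0\}$ has dimension at least five. By Proposition~\ref{prop:generic}(i), it contains a vector $e$ with $\rank J(e)=n-1$. The range of $J(e)$ is then $\ell_0^\perp$, which contains $Ae$. Hence \eqref{zero} again has a constant solution.

Suppose finally that $u(K)\ge2$, and let $\theta:=\ell(e)^\top de$. By Proposition~\ref{prop:generic}(ii), there is a regular $e_0\in K$ at which $\theta\wedge d\theta\ne0$. Near $e_0$, the range of $J(e)$ is $\ell(e)^\perp$. It is therefore enough to find a smooth periodic curve near $e_0$ with
\begin{equation}\label{pfaff}
\ell(e)^\top\dot e=\ell(e)^\top Ae ,
\end{equation}
for then $m:=J(e)^+(\dot e-Ae)$ is smooth and periodic and solves \eqref{zero}.

We use small fast loops, as in the classical Carath\'eodory--Chow argument. Restrict $\theta$ to a three-dimensional affine subspace through $e_0$ on which $\theta\wedge d\theta\ne0$ at $e_0$. By Darboux's theorem \cite[\S2.5]{Gei}, there are local coordinates $(\xi,\eta,\zeta)$, centred at $e_0$, in which $\theta=d\zeta-\eta\,d\xi$. Equation \eqref{pfaff} becomes
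\[
\dot\zeta=\eta\dot\xi+h(\xi,\eta,\zeta),
\]
with $h$ smooth and bounded. Set $\xi=\delta\sin\Omega t$ and $\eta=\sigma\cos\Omega t$, where $|\sigma|\le\delta$, and solve for $\zeta$ with $\zeta(0)=0$. Over one period $|\zeta|\le\pi\delta^2+O(1/\Omega)$, so the curve stays in the chart if $\delta$ is small and $\Omega$ is large. Moreover
\[
\zeta(2\pi/\Omega)=\pi\delta\sigma+O(1/\Omega),
\]
uniformly in $\sigma$. For large $\Omega$ this has opposite signs at $\sigma=\pm\delta$, so it vanishes for some $\sigma$. The corresponding solution is periodic.
\end{proof}

\begin{rem}
Let $N$ be generic, $n\ge n_0$, and let $A$ be any one dissipative matrix. By Theorems~\ref{thm:universal} and~\ref{thm:fixed}, the least number of sensors that permits a convergent observer for every bounded forcing lies between $n-5$ and $n-1$. The forcing in Theorem~\ref{thm:fixed} depends on $A$ and $C$, and no bound on its size is claimed. The theorem does not prevent a system with one prescribed forcing from being observable with few sensors.
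\end{rem}

\section{Examples}

Structured non-linearities can vanish on large subspaces, and then need far fewer sensors than generic ones. We apply Theorem~\ref{thm:universal} to three such models.

\subsection{Lorenz attractor}

Here $N(x)x=(0,-x_1x_3,x_1x_2)^\top$. The only plane on which this vanishes is $x_1=0$, so up to scale $C=(1\ 0\ 0)$ is the only universal single sensor. The sensor $C=(0\ 1\ 0)$ used in \cite{WG} has $\mu(C)=1/2$. Its success there depends on the particular linear part of the Lorenz equations.

\subsection{Nine-mode shear flow model}

For the model of \cite{MFE}, a locally convergent observer is obtained in \cite{WG} at $Re=60$ by measuring the first six modes. A global result by the same methods is considered unlikely there.

A different set of six sensors gives one. Modes $1$, $2$ and $9$, which describe the mean profile, the streak and the modification of the mean profile, are streamwise velocity fields that do not depend on the streamwise coordinate. Every combination $\boldsymbol u$ of them satisfies $(\boldsymbol u\cdot\nabla)\boldsymbol u=0$, so $N(x)x$ vanishes on their span. The linear part is dissipative at every $Re$, by the proof of \cite[Lemma 3.1]{WG}. Measuring modes $3$ to $8$ therefore gives a globally convergent observer at every $Re$, with $L=-\kappa C^\top$ and $\kappa$ sufficiently large.

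\subsection{Lorenz 96 model}

Let $n\ge4$ and $(N(x)x)_{i+1}=x_i(x_{i+2}-x_{i-1})$, with indices modulo $n$. For $n$ divisible by three, convergence with $2n/3$ sensors is proved in \cite{LSSS}. One of these can be saved, and for universal sensors no more.

\begin{prop}
The least number of rows of a universal matrix for the Lorenz 96 non-linearity is $2n/3-1$ if $3$ divides $n$, and $\lceil2n/3\rceil$ otherwise.
\end{prop}

\begin{proof}
Let $K$ be a subspace, and let $S$ be the set of indices $i$ for which $x_i$ is not identically zero on $K$. The non-linearity vanishes on $K$ if and only if $x_{i+2}=x_{i-1}$ on $K$ for every $i\in S$. Assume this, with $K\ne\{0\}$.

If $S$ contains three consecutive indices, then it contains the next one, and hence all indices. Then $\dim K\le\gcd(3,n)$.

Otherwise $S$ consists of runs of length one or two. A run $\{i\}$ forces $x_{i+2}=0$. A run $\{i,i+1\}$ forces $x_{i+3}=x_i$, so the next run begins at $i+3$ with the same value. In both cases the next run begins at least three places later, so there are at most $\lfloor n/3\rfloor$ runs. If some run has length one, the last entries of the runs determine $x$, and $\dim K\le\lfloor n/3\rfloor$. If none does, then $3$ divides $n$, all first entries agree, and $\dim K\le n/3+1$.

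The dimension $\lfloor n/3\rfloor$ is attained by the vectors supported on $\{3,6,\dots,3\lfloor n/3\rfloor\}$. If $3$ divides $n$, the dimension $n/3+1$ is attained by $\{x: x_{3j}=x_0,\ x_{3j+2}=0\text{ for all }j\}$. The result follows from Theorem~\ref{thm:universal}.
\end{proof}

\section{Conclusions}

For the worst linear part, the Reynolds number up to which a set of sensors can work is the reciprocal of the size of the non-linearity on the unmeasured subspace. One direction can always be left unmeasured for all dissipative linear parts, and generically only one. For a generic non-linearity in high dimension and arbitrary forcing, fixing the linear part raises this number to at most five. We have not determined whether five is the best constant, and have not optimized $n_0$.

\end{document}
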